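# Multi-partition of interval graphs into cliques with value-polymatroidal costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gijswijt, Jost and Queyranne showed that an interval graph on $n$ vertices can be partitioned into cliques at minimum value-polymatroidal cost in time $O(n^3)$. They left open the complexity of the extension in which each vertex $v$ must lie in $d_v$ cliques. We solve this extension in time $n^{O(D\log n)}$, where $D$ is the largest demand. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor for every fixed $D\ge2$. With unbounded demands the problem is strongly NP-hard. For fixed $k$ we also find a solution within a factor $1+(D-1)/k$ of the optimum in time $O(Dn^{3k})$; the case $D=k=1$ is the original theorem. For arbitrary demands we prove a min-max formula up to a factor 3. Finally, we show that unit demands require $\Omega(n^3)$ calls to the value oracle, so the cubic bound is best possible in the oracle model.

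**Keywords:** Partition into cliques; Interval graphs; Multi-covering; Submodular functions; Batch scheduling; Quasi-polynomial time; Oracle complexity.

## 1 Introduction

Let $G=(V,E)$ be a graph with $n\ge 2$ vertices, and let $f:2^V\to\mathbb R$ be a cost function with $f(\emptyset)=0$. A ***batch*** is a clique of $G$ or the empty set. Given demands $d\in\mathbb Z_+^V$, a ***multi-partition*** for $d$ is a family of batches, with repetitions allowed, in which every vertex $v$ occurs exactly $d_v$ times. Its cost is the sum of the values of $f$ on its batches. We write $\overline\chi(G,f,d)$ for the least such cost, and put $D:=\max_v d_v$.

**[MPCliqW] Multi-partition into cliques with weights**
INPUT: A graph $G$, positive integer demands $d$, and a value oracle for $f$.
OUTPUT: A multi-partition for $d$ of cost $\overline\chi(G,f,d)$.

In scheduling terms, job $v$ needs $d_v$ separate passes through a batch machine, and $f(K)$ is the duration of a pass that processes $K$. As in [8], evaluating $f$ on a batch counts as one step. Logarithms are in base 2, and $[a..b]$ is the set of integers from $a$ to $b$.

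The case $D=1$ is the problem [PCliqW] of Gijswijt, Jost and Queyranne [8]. Their main result, Theorem 5.1 of [8], solves it in time $O(n^3)$ when $G$ is an interval graph and $f$ is value-polymatroidal (see section 2). It extends earlier algorithms for max-batch costs [4, 7]. Correa and Megow [5] later studied batches of bounded size. For max-batch costs, [MPCliqW] on interval graphs is a weighted geometric multi-cover problem; see Bansal and Pruhs [3] for approximation methods for such problems.

The complexity of [MPCliqW] is the open question with which [8] ends, and we know of no later answer. For interval graphs and value-polymatroidal costs we obtain the following classification. ETH stands for the Exponential Time Hypothesis [10].

| Demands | Algorithms | Lower bound |
|---|---|---|
| $D=1$ | exact in $O(n^3)$ [8] | $\Omega(n^3)$ oracle calls |
| fixed $D\ge2$ | exact in $n^{O(D\log n)}$; polytime approximation scheme | $n^{\Omega(D\log n)}$ for exact solution, under ETH |
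| arbitrary | polytime $(3+\varepsilon)$-approximation | strongly NP-hard |

In section 2, we describe optimal solutions by sequences of points. Section 3 contains the exact algorithm, and section 4 the approximation scheme. In section 5, we prove both hardness results by one reduction. Section 6 gives the oracle lower bound, and section 7 the approximate min-max formula.

## 2 Value-polymatroidal set functions and greedy batches

Following [8], $f$ is ***value-polymatroidal*** if $f(\emptyset)=0$, $f$ is non-decreasing, and

$$f(S+u)+f(T)\le f(S)+f(T+u)\tag{1}$$

whenever $f(S)\ge f(T)$ and $u\notin S\cup T$. An example is the ***max-batch*** cost $f(S)=\max_{v\in S}p(v)$, for non-negative weights $p$.

A ***cover*** for $d$ is a family of batches in which each $v$ occurs at least $d_v$ times. Since $f$ is non-decreasing, deleting surplus occurrences turns a cover into a multi-partition of no greater cost.

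From now on $G$ is an interval graph. We represent it by non-empty integer intervals $I_v\subseteq[1..q]$, where $q\le n$. The intervals of any clique have a common point.

A ***word*** is a sequence $z_1,\dots,z_m$ of points, not necessarily distinct. It is ***feasible*** for $d$ if every $I_v$ contains at least $d_v$ of its terms. Its ***greedy batches*** are

$$K_t:=\{v: z_t\in I_v\text{ and }|\{s<t:z_s\in I_v\}|<d_v\},\qquad t\in[1..m].\tag{2}$$

The greedy batches of a feasible word form a multi-partition, whose cost we call the cost of the word. The next proof applies the exchange argument of [8, Proposition 2.2] to demands.

**Proposition 2.1** *Let $f$ be value-polymatroidal. From a multi-partition for $d\in\mathbb Z_+^V$ with $m$ batches, one can compute a feasible word of no greater cost in time polynomial in $n$ and $m$.*

**Proof** Let $K$ be a batch of largest cost, and let $z_1$ be a point common to its intervals. Suppose that $v\notin K$, $z_1\in I_v$ and $d_v>0$. Then $v$ lies in another batch $T$, and $f(K)\ge f(T-v)$. By (1), moving $v$ from $T$ to $K$ does not increase the total cost. After the move, $K$ still has largest cost. When no move remains, $K=K_1$. Continue with the other $m-1$ batches and the demands $d-\mathbf 1_K$. □

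In sections 4 and 7 we use a coloring theorem of Asinowski et al. It is stated in [2] for distinct points, and a small perturbation gives the form below.

**Theorem 2.2** [2, Theorem 3.1] *For every $k\ge1$, the terms of a word can be colored with $k$ colors, in polynomial time, so that the following holds. If any prefix of the word is sorted by position, with ties broken by index, then any $3k-2$ consecutive terms include all $k$ colors.*

## 3 Multi-partition into cliques in interval graphs

When $D=1$, the first greedy batch separates the instance into a left part and a right part. This fails for $D=2$, because an interval served once can be served again on either side. We use separators of $O(D\log n)$ points instead.

The auxiliary graph below is closely related to semi-bar $k$-visibility graphs [6]. Logarithmic treewidth bounds are known for sparse outerstring graphs [1], and similar separators give $n^{O(\log n)}$ algorithms on hyperbolic intersection graphs [11]. Our graph depends on the unknown optimal solution, so we need a decomposition whose pieces can be listed in advance.

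**Theorem 3.1** *For any interval graph $G$, any value-polymatroidal $f$ given by a value oracle, and any demands at most $D$, [MPCliqW] can be solved in time $n^{O(D\log n)}$.*

**Proof** By Proposition 2.1, one can solve the problem by a recursion on the vector of remaining demands, trying every non-empty first greedy batch. There are at most $(D+1)^n$ such vectors. If $D\ge n$, this is at most $(n+1)^D$. We may therefore assume $D\le n$.

Replace each point by $D$ consecutive copies. This gives a ground set $X=[1..N]$ with $N\le n^2$, and $|I_v|\ge D$ for all $v$. Take an optimal word and delete the terms whose batches are empty. Each original point now occurs at most $D$ times. Send its occurrences to distinct copies, and append all unused copies. We obtain an optimal word that lists each point of $X$ once. Let $\tau^*(x)$ be the index of $x$ in this word. We say that $x$ arrives at time $\tau^*(x)$ and is ***present*** from then on.

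A ***timing*** is any map $\tau:Y\to[1..N]$ with $Y\subseteq X$. For $x\in Y$, let

$$c(x,\tau):=f\big(\{v:x\in I_v\text{ and }|\{y\in Y\cap I_v:\tau(y)<\tau(x)\}|<d_v\}\big).\tag{3}$$

Extending $\tau$ to a larger domain cannot increase $c(x,\tau)$. If $Y=X$, the sets in (3) form a cover, even if $\tau$ has ties. Moreover, $\sum_x c(x,\tau^*)=\overline\chi(G,f,d)$.

Let $W(x)$ consist of $x$ and, on each side of $x$, the $D$ nearest points that arrive before $x$ (all of them, if there are fewer). If an interval contains $x$ and an earlier point outside $W(x)$, then it contains $D$ earlier points of $W(x)$. Hence

$$W(x)\subseteq Y\quad\Longrightarrow\quad c(x,\tau^*|_Y)=c(x,\tau^*).\tag{4}$$

Let $H$ be the graph on $X$ in which two points are adjacent if some $W(x)$ contains both. For adjacent points, there is a time at which both are present and fewer than $2D$ present points lie strictly between them. For $U\subseteq X$, let $\partial U$ be the set of points outside $U$ with a neighbor in $U$.

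Put $r:=8D(1+\log N)$. Call a set ***simple*** if it is an interval of $X$, possibly empty, with at most $r$ points removed. Parts of partitions may be empty in the rest of this proof.

**Lemma 3.2** *There is a family $\mathcal U$ of simple sets, containing $X$, such that:*

- *i) $|\partial U|\le r$ for all $U\in\mathcal U$;*
- *ii) every non-empty $U\in\mathcal U$ has a partition $(Z,U_1,U_2)$ with $|Z|\le r$ and, for $i=1,2$, with $U_i\in\mathcal U$, $U_i\ne U$ and $\partial U_i\subseteq\partial U\cup Z$.*

**Proof** As the points arrive, we maintain a partition of $[0..N+1]$ into intervals called ***cells***. The initial cells are $\{0\}$, $X$ and $\{N+1\}$. As soon as a cell has $4D$ present points, it is cut into two children with $2D$ present points each. A cell that is never cut is a leaf. The cells ***alive*** at time $t$ are those of the partition after arrival $t$ and any resulting cut.

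Let $B(C)$ be the set of points present in the cell $C$ when it is cut. For a leaf, let $B(C):=C\cap X$. Then $|B(C)|\le4D$. While $C$ is alive, its present points belong to $B(C)$, and there are at least $2D$ of them unless $C$ is an initial cell.

A ***descent*** from $C$ is a path from $C$ down to a leaf with at most $1+\log N$ cells. Every cell has a descent, since each cut creates two children and at most $N$ leaves lie below the cell. For a descent $P$, put $B(P):=\bigcup_{C\in P}B(C)$. Then $|B(P)|\le r/2$.

Call a pair $(P,Q)$ of descents ***admissible*** if their first cells $C,C'$ are alive and consecutive at some time $t_0$, with $C$ on the left. Let $U(P,Q)$ be the set of points strictly between the leaves of $P$ and $Q$ that are not in $B(P)\cup B(Q)$. This set is simple. We claim that

$$\partial U(P,Q)\subseteq B(P)\cup B(Q).\tag{5}$$

Let $x\in U(P,Q)$. Since $x$ lies in $C\cup C'$ but not in $B(C)\cup B(C')$, it arrives after $t_0$. Suppose that $x$ has a neighbor $y$ outside $U(P,Q)\cup B(P)\cup B(Q)$. By symmetry, assume that $y$ is to the left of the leaf of $P$. Choose a time $t>t_0$ at which $x$ and $y$ are present, with fewer than $2D$ present points between them.

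Some cell $C^*$ of $P$ is alive at time $t$. It contains neither $x$ nor $y$, because its present points are in $B(P)$. It contains the leaf of $P$, so it lies strictly between $y$ and $x$. It is therefore not an initial cell, and has at least $2D$ present points. This contradiction proves (5).

Let $\mathcal U$ consist of $X$ and the sets $U(P,Q)$ for all admissible pairs. Then i) follows from (5). For ii) with $U=X$, take a descent $R$ from $X$, and use $Z=B(R)$, $U_1=U(\{0\},R)$ and $U_2=U(R,\{N+1\})$.

For any other non-empty $U$, write $U=U(P,Q)$ with as few cells as possible in $P$ and $Q$ together. The first cells $C,C'$ are not both leaves, as $U\neq\emptyset$. By symmetry, assume that $C$ is the first of them to be cut, into a left child $C_1$ and a right child $C_2$. At that time $C_1,C_2,C'$ are consecutive. Note that $B(C)\cap C_i\subseteq B(C_i)$.

Let $P'$ be $P$ without $C$. If $P'$ started at $C_2$, we would have $U(P',Q)=U$, contrary to minimality. So $P'$ starts at $C_1$. Take a descent $R$ from $C_2$ and put

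$$Z:=U\cap B(R),\qquad U_1:=U(P',R),\qquad U_2:=U(R,Q).$$

These sets partition $U$. By (5), no edge joins $U_1$ to $U_2$, so $\partial U_i\subseteq\partial U\cup Z$. If $C_2$ is not a leaf, then $B(C_2)$ contains points that arrive after $C$ is cut, and these lie in $Z$. If $C_2$ is a leaf, both $(P',R)$ and $(R,Q)$ have fewer cells than $(P,Q)$. In either case $U_1,U_2\ne U$. □

We now define the dynamic program, which has no access to $\tau^*$ or $H$. A ***state*** is a triple $(U,\tau,A)$. Here $U$ is simple, $\tau$ is a timing of a set $Y\subseteq X\setminus U$ with $|Y|\le r$, and $A\subseteq Y$. The state must time the points of $U$ and pay for the points of $U\cup A$.

Put $F(\emptyset,\tau,A):=\sum_{x\in A}c(x,\tau)$. For $U\ne\emptyset$, put

$$F(U,\tau,A):=\min\Big\{\sum_{x\in A_0}c(x,\tau')+F(U_1,\tau_1,A_1)+F(U_2,\tau_2,A_2)\Big\}.\tag{6}$$

The minimum ranges over

- partitions $(Z,U_1,U_2)$ of $U$ with $|Z|\le r$ and $U_1,U_2\neq U$,
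- extensions $\tau'$ of $\tau$ to $Y\cup Z$, and restrictions $\tau_1,\tau_2$ of $\tau'$,
- partitions $(A_0,A_1,A_2)$ of $A\cup Z$,

such that both $(U_i,\tau_i,A_i)$ are states.

**Lemma 3.3** $F(X,\emptyset,\emptyset)=\overline\chi(G,f,d)$.

**Proof** By induction on $|U|$, the choices attaining $F(U,\tau,A)$ give an extension $\hat\tau$ of $\tau$ to $Y\cup U$ with

$$\sum_{x\in U\cup A}c(x,\hat\tau)\le F(U,\tau,A).$$

Indeed, combine $\tau'$ with the timings found for the disjoint sets $U_1$ and $U_2$, and recall that extension does not increase $c$. At the state $(X,\emptyset,\emptyset)$ this gives a cover of cost at most $F(X,\emptyset,\emptyset)$.

Conversely, let $U\in\mathcal U$, and let $A\subseteq\partial U$ satisfy $W(x)\subseteq U\cup\partial U$ for all $x\in A$. We show by induction that

$$F(U,\tau^*|_{\partial U},A)\le\sum_{x\in U\cup A}c(x,\tau^*).$$

For $U=\emptyset$ both sides vanish. Otherwise take the partition from Lemma 3.2, and let $\tau'$ and $\tau_i$ be the restrictions of $\tau^*$ to $\partial U\cup Z$ and $\partial U_i$.

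For $x\in A\cup Z$, the set $W(x)$ is a clique of $H$ inside $U\cup\partial U$, so it meets at most one of $U_1,U_2$. If it meets $U_i$, then $x\in\partial U_i$ and $W(x)\subseteq U_i\cup\partial U_i$; put $x$ in $A_i$. If it meets neither, put $x$ in $A_0$; then $c(x,\tau')=c(x,\tau^*)$ by (4). The inequality now follows from (6) and induction. Taking $U=X$ and $A=\emptyset$ proves the lemma. □

There are $(2N)^{O(r)}$ states, and $(2N)^{O(r)}$ choices in (6) for each. Since $N\le n^2$, an optimal multi-partition is found in time $n^{O(D\log n)}$. Theorem 3.1 follows. □

## 4 An approximation scheme for bounded demands

The separation into left and right parts can be restored by serving completely all intervals through a point. It is enough to do this at a small fraction of the points.

**Theorem 4.1** *Fix an integer $k\ge1$. For any interval graph $G$, any value-polymatroidal $f$ given by a value oracle, and any demands at most $D$, one can compute in time $O(Dn^{3k})$ a multi-partition of cost at most*

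$$\Big(1+\frac{D-1}{k}\Big)\,\overline\chi(G,f,d).$$

**Proof** A state is now a triple $(i,j,S)$, where $0\le i<j\le q+1$ and $S$ is a multiset of at most $3k-3$ points of the open interval $(i,j)$. Its residual demands are $e_v:=\max\{0,d_v-|S\cap I_v|\}$ if $I_v\subseteq(i,j)$, and $e_v:=0$ otherwise. For $z\in(i,j)$, put $K_z^h:=\{v:z\in I_v,\ e_v\ge h\}$.

Let $F(i,i+1,\emptyset):=0$. For other states, let $F(i,j,S)$ be the minimum, over all points $z\in(i,j)$, of the quantities

$$f(K_z^1)+F(i,j,S+z)\qquad(\text{allowed if }|S|<3k-3),\tag{7}$$

$$\sum_{h=1}^Df(K_z^h)+F\big(i,z,S\cap(i,z)\big)+F\big(z,j,S\cap(z,j)\big).\tag{8}$$

Each step shortens the interval, or keeps it and enlarges $S$. By induction, $F(i,j,S)$ is the cost of a multi-partition for $e$. There are $O(n^{3k-1})$ states, each taking $O(Dn)$ steps.

To bound $F(0,q+1,\emptyset)$, take an optimal word $z_1,\dots,z_m$ with greedy batches $K_t$, and color it by Theorem 2.2. Mark the terms of a color whose batches have total cost at most $\overline\chi(G,f,d)/k$.

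Read the word in order. The marked points read so far, together with $0$ and $q+1$, delimit open gaps. Keep one state $(i,j,S)$ for each gap, where $S$ consists of all terms read so far that lie in the gap. Skip $z_t$ if it lies on a marked point already read. Otherwise, in the state of its gap, apply (8) if the term is marked and (7) if it is not. By Theorem 2.2, a gap never contains $3k-2$ terms read so far, so (7) is allowed.

At this step $K_{z_t}^h\subseteq K_t$ for all $h\ge1$. We thus pay at most $f(K_t)$ for an unmarked term, and at most $Df(K_t)$ for a marked one. Since the word is feasible, every state left at the end has $e=0$ and value $0$. Summing the payments gives the bound. □

For $D=k=1$, only (8) is available, and it is the exact $O(n^3)$ recursion of [8].

## 5 Hardness for max-batch costs

We use the standard consequence of ETH that, for some $c_0>0$, 3-colorability of graphs with $s$ vertices cannot be decided in time $O(2^{c_0s})$ [10]. The device of repeating a construction until all its monotone signals stay constant in one copy is due to Lokshtanov, Marx and Saurabh [12]. A dyadic layout like ours appears in the treewidth lower bound of [1].

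**Theorem 5.1** *Consider [MPCliqW] on interval graphs with max-batch costs.*

- *i) It is strongly NP-hard, even if all weights belong to $\{1,2,3\}$.*
- *ii) Under ETH, there is an absolute constant $\delta>0$ such that, for every fixed $D\ge2$, no algorithm solves the instances with demands at most $D$ in time $O(n^{\delta D\log n})$.*

**Proof** We reduce from the following problem.

**[CSP] Binary constraint satisfaction**
INPUT: Variables $x_1,\dots,x_k$ with values in $[1..M]$, and a set of forbidden pairs $(x_t=\alpha,\ x_{t'}=\beta)$, where $t=t'$ is allowed.
OUTPUT: Is there an assignment that realizes no forbidden pair?

Suppose $k=gL$ for positive integers $g,L$. We construct an instance with demands at most $2g$, weights in $[1..L+2]$, and

$$n\le 2^L(kM)^{O(1)}.\tag{9}$$

**Levels.** Each interval will have a level $\ell\in[-1..L]$ and weight $L+1-\ell$. A ***chain*** is a sequence of multisets of points $P_{-1}\subseteq P_0\subseteq\dots\subseteq P_L$ such that $|P_\ell\cap I_v|\ge d_v$ for each $v$ of level $\ell$. Its cost is $\sum_\ell|P_\ell|$.

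The least cost of a chain is $\overline\chi(G,f,d)$. Indeed, given a multi-partition, choose a common point in each batch, and let $P_\ell$ consist of the points of the batches of cost at least $L+1-\ell$. Conversely, given a chain, associate with each element first appearing in $P_\ell$ the batch of all intervals of level at least $\ell$ that contain it. This gives a cover of no greater cost.

**Slots.** We arrange pairwise disjoint intervals of points, called ***slots***, in a row. A ***gadget*** consists of four consecutive slots with two points each. We name its points $\{1,2\},\{3,4\},\{5,6\},\{7,8\}$ from left to right. A ***segment*** consists of $g$ one-point slots, then one gadget for each forbidden pair, then $g$ more one-point slots.

Round 0 lays down $kM$ segments, one after another. For $\ell=1,\dots,L$, round $\ell$ inserts a new slot with $M$ points between every two consecutive slots. From left to right, these new slots are assigned cyclically to the variables $x_{(\ell-1)g+1},\dots,x_{\ell g}$. Let $\mathcal S_\ell$ be the set of slots of rounds $0,\dots,\ell$.

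Each slot of round $\ell$ is an interval of the instance, with level $\ell$ and demand 1. Each gadget also gets three intervals of level $-1$ and demand 1. In terms of its named points, they are $[1,3]$, $[2,7]$ and $[6,8]$.

If there are $\gamma$ gadgets, every chain costs at least $2\gamma+\sum_{\ell=0}^L|\mathcal S_\ell|$. Call a chain ***tight*** if equality holds. In a tight chain, $P_{-1}$ consists of one point in each interval $[1,3]$ and one in each $[6,8]$. For $\ell\ge0$, the multiset $P_\ell$ consists of one point in each slot of $\mathcal S_\ell$. By nestedness, the point chosen in a slot $S$ does not depend on $\ell$. Write $\mathrm{val}(S)$ for its rank in $S$, counted from the left.

Since $P_{-1}\subseteq P_0$, the intervals of level $-1$ force one of the points $2,3,6,7$ to be chosen in each gadget.

**Links.** Let $S,S'\in\mathcal S_\ell$, with $S$ to the left of $S'$ and $h$ slots of $\mathcal S_\ell$ between them. Consider the interval formed by the points of $S$ of rank greater than $\theta$, all points between $S$ and $S'$, and the points of $S'$ of rank at most $\theta'$. Give it level $\ell$ and demand $h+1$. If $P_\ell$ consists of one point in each slot of $\mathcal S_\ell$, this ***link*** is satisfied exactly when

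$$\mathrm{val}(S)>\theta\quad\text{or}\quad\mathrm{val}(S')\le\theta'.\tag{10}$$

We add the following links. The level of each is the round of the variable involved.

- For successive slots $S,S'$ of one variable, add (10) for every $\theta=\theta'\in[1..M-1]$. Together these links say that $\mathrm{val}(S')\le\mathrm{val}(S)$.
- For a gadget of the pair $(x_t=\alpha,x_{t'}=\beta)$, add four links. The first says that if point 2 is chosen, the nearest slot of $x_t$ to its left has value greater than $\alpha$. The second says that if point 3 is chosen, the nearest slot of $x_t$ to its right has value less than $\alpha$. These are (10) with $(\theta,\theta')=(\alpha,1)$ and $(1,\alpha-1)$. The other two do the same for points 6 and 7, with $x_{t'}$ and $\beta$.

Because of the one-point slots at both ends of a segment, these nearest slots exist and lie within the span of the segment. The cyclic assignment gives $h\le2g-1$ for every link, so all demands are at most $2g$. Each round at most doubles the number of slots, which gives (9).

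**Correctness.** Given a solution of [CSP], give every slot of $x_t$ the value of $x_t$. For each gadget, one of $x_t>\alpha$, $x_t<\alpha$, $x_{t'}>\beta$, $x_{t'}<\beta$ holds. Choose, respectively, point $2$, $3$, $6$ or $7$. In the other three slots choose the point from $\{1,4,5,8\}$. Put, respectively, $\{2,8\}$, $\{3,8\}$, $\{1,6\}$ or $\{1,7\}$ into $P_{-1}$. This defines a tight chain.

Conversely, take a tight chain. The values in the slots of one variable are non-increasing from left to right, so they drop at most $M-1$ times. There are $kM>k(M-1)$ segments. Hence, within the span of some segment, each variable has a constant value. Every gadget of that segment has one of $2,3,6,7$ chosen, so these values avoid its forbidden pair. Thus [CSP] has a solution if and only if a tight chain exists.

**Parameters.** Take a graph with $s$ vertices and an integer $b$ with $kb\ge s$. Add isolated vertices, and split the vertices into $k$ groups of size $b$. Use one variable per group, whose $M=3^b$ values are the 3-colorings of the group. Forbid the pairs that make an edge monochromatic. This expresses 3-colorability as [CSP].

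For i), take $L=b=1$ and $g=s$. The reduction is polynomial, and so are all numbers in it.

For ii), take $g=\lfloor D/2\rfloor$ and $L=b=\lceil\sqrt{s/g}\,\rceil$. By (9), there is an absolute constant $c$ such that $\log n\le c\sqrt{s/g}$ once $s$ is large in terms of $D$. The construction takes time $2^{o(s)}$. Since $D\le3g$, we have $n^{\delta D\log n}\le2^{3\delta c^2s}$. An algorithm with this running time contradicts ETH if $3\delta c^2<c_0$. □

## 6 Oracle complexity of partition into cliques

We now show that the running time in [8, Theorem 5.1] is optimal. The proof gives an instance with many nearly optimal partitions, each of which can be made better than the old optimum by changing a single value of $f$.

**Theorem 6.1** *For every $m\ge1$ there is an interval graph with $26m+11$ vertices with the following property. Any algorithm that solves [PCliqW] on this graph with probability at least $2/3$, for every value-polymatroidal $f$, makes at least $\frac23m^3-1$ oracle calls in the worst case.*

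**Proof** Fix $m$. We choose $\varepsilon>0$ small, and then an integer $\Lambda$ large. Constants in $O(\cdot)$ may depend on $m$.

Place disjoint regions $R_1,\dots,R_7$ from left to right. For even $i$, the region $R_i$ has one point. For odd $i$, it has $2m+1$ points indexed by $p\in[-m..m]$, and we put $\xi_i(p):=p+\varepsilon\gamma_{i,p}$. The numbers $\gamma_{i,p}$, together with seven further numbers $\gamma_j$, are distinct powers of 100. A ***selection*** picks one point in each region. For odd $i$, let $p_i$ be its index and put $x_i:=\xi_i(p_i)$.

We use the following numbers and linear forms.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\lambda_j$ | 79 | 1 | 3 | 1 | 2 | 1 | 14 |
| $\ell_j$ | $3x_1$ | $-x_1+4x_3$ | $-4x_1-x_3+4x_7$ | $-x_3+4x_5$ | $-x_5$ | $-2x_5+2x_7$ | $-16x_1-x_7$ |

Expanding gives

$$\sum_j\lambda_j\ell_j=0,\qquad\sum_j\ell_j^2=-4(x_3+x_5+x_7)^2+282x_1^2+22x_3^2+25x_5^2+25x_7^2.\tag{11}$$

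Let $\kappa_{ij}$ be the coefficient of $x_i$ in $\ell_j$, and put $\sigma_i:=\sum_j\kappa_{ij}$. Thus $(\sigma_1,\sigma_3,\sigma_5,\sigma_7)=(-18,2,1,5)$. There are nine pairs $i\ne j$ with $\kappa_{ij}\ne0$. For each of them, $\kappa_{ij}$ has the sign of $i-j$, we have $\lambda_i>\lambda_j$, and $\lambda_j>\lambda_h$ for all $h$ strictly between $i$ and $j$.

The graph has three kinds of intervals, with weights $w$.

- Each region $R_j$ is an ***anchor***, of weight $\Lambda\lambda_j+\varepsilon\gamma_j$.
- For each of the nine pairs $(i,j)$ and each $p\in[-m..m-1]$, a ***long interval*** runs from the gap between points $p$ and $p+1$ of $R_i$ to the far end of $R_j$. Its weight is $|\kappa_{ij}|(\xi_i(p+1)-\xi_i(p))$.
- For odd $i$, each point $p$ of $R_i$ is a one-point interval of weight $20m+\sigma_i\xi_i(p)+u_i(p)/\Lambda$. The numbers $u_i(p)$ are chosen below, independently of $\Lambda$.

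All weights are at least $1/2$. Put $W:=w(V)+1$ and $f_0(S):=2Ww(S)-w(S)^2$. Minimizing the cost of a partition under $f_0$ amounts to maximizing its ***gain*** $\sum_Kw(K)^2$.

**Distinct sets differ in weight by at least $\varepsilon/2$.** Each weight has the form $a_v+\varepsilon b_v+O(1/\Lambda)$ with integers $a_v,b_v$, where $b_v$ is a combination of the $\gamma$'s. It suffices to show that $\sum_v s_vb_v=0$ with $s_v\in\{0,\pm1\}$ forces $s=0$.

In such a sum, each $\gamma$ has an integer coefficient of absolute value at most 60, so all these coefficients vanish. This gives $s_v=0$ for the anchors. For $i=1,3,5,7$, the non-zero $|\kappa_{ij}|$ with $j\ne i$, followed by $|\sigma_i|$, form the lists

$$(1,4,16,18),\qquad(4,1,2),\qquad(4,2,1),\qquad(4,2,5).$$

Each list has distinct subset sums. Examining the coefficients of $\gamma_{i,-m},\dots,\gamma_{i,m}$ in turn gives $s_v=0$ for all other intervals.

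**Many partitions are nearly optimal.** The ***canonical partition*** of a selection assigns each interval to the selected point of largest $\lambda$ that it contains. Unselected one-point intervals stay alone. A long interval of the pair $(i,j)$ goes to $R_i$ if it contains the point selected there, and to $R_j$ otherwise.

Every optimal partition is canonical. To see this, note that the anchors lie in seven different batches, and a common point of each batch gives a selection. If these batches have weights $\Lambda\lambda_j+t_j$, the gain is

$$\Lambda^2\sum_j\lambda_j^2+2\Lambda\sum_j\lambda_jt_j+O(1).$$

Passing from a non-canonical partition to the canonical partition of its selection increases $\sum_j\lambda_jt_j$ by at least $1/2$. For large $\Lambda$, this increases the gain.

Consider now a canonical partition. Up to constants, the long intervals of the pair $(i,j)$ contribute weight $\kappa_{ij}x_i$ to the batch of $R_j$, and $-\kappa_{ij}x_i$ to the batch of $R_i$. By the choice of $\sigma$, the batch of $R_j$ therefore has weight

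$$\Lambda\lambda_j+c_j+\ell_j+u_j(p_j)/\Lambda.$$

Here $c_j$ does not depend on the selection, on $u$ or on $\Lambda$, and the last term is absent for even $j$.

Square these weights, and add the squared weights of the unselected one-point intervals. By (11), the gain is

$$\Gamma-4(x_3+x_5+x_7)^2+\sum_{i\text{ odd}}\big(2\lambda_iu_i(p_i)+h_i(p_i)\big)+O(1/\Lambda),$$

where $\Gamma$ does not depend on the selection, and the functions $h_i$ do not depend on $u$ or $\Lambda$. Set $u_i:=-h_i/(2\lambda_i)$. Every selection with $p_3+p_5+p_7=0$ then has cost within $O(\varepsilon^2+1/\Lambda)$ of the optimum. For small $\varepsilon$ and large $\Lambda$, this difference is less than $\varepsilon/4$.

Let $\mathcal B$ be the set of batches of $R_3$ in these selections. Such a batch determines $p_1,p_3,p_7$, so $|\mathcal B|\ge m^3$.

**Changing one value.** For $B\in\mathcal B$, obtain $f_B$ from $f_0$ by lowering the value at $B$ by $\varepsilon/4$. If $w(S)>w(T)$, then $f_0(S)-f_0(T)\ge\varepsilon$. So $f_B$ orders sets exactly as $w$ does, and in particular is non-decreasing. For such $S,T$, inequality (1) holds for $f_0$ with slack $2w(u)(w(S)-w(T))\ge\varepsilon/2$, so it also holds for $f_B$. It is trivial for $S=T$. Hence $f_B$ is value-polymatroidal. By the previous step, every optimal partition for $f_B$ contains $B$.

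Run the algorithm with the oracle $f_0$, stopping it if it would exceed its worst-case number $Q$ of calls. This run agrees with the run on $f_B$ until $B$ is queried. So, for each $B\in\mathcal B$, it queries or outputs $B$ with probability at least $2/3$. A partition contains at most one member of $\mathcal B$, since all members contain the anchor $R_3$. Summing over $B$ gives $Q+1\ge\frac23m^3$. □

## 7 ILP formulation and approximate min-max formula for [MPCliqW]

With a variable $y_C$ for each clique $C$, [MPCliqW] is the integer version of

$$\chi^*:=\min\Big\{\sum_Cf(C)y_C:\ \sum_{C\ni v}y_C=d_v\text{ for all }v,\ y\ge0\Big\}.\tag{12}$$

By duality, $\chi^*$ is the maximum of $d^Tx$ subject to $\sum_{v\in C}x_v\le f(C)$ for all cliques $C$. An example in [8] shows that $\chi^*$ can be smaller than the integer optimum, even for unit demands. The ratio is nevertheless bounded.

**Theorem 7.1** *For any interval graph $G$, any value-polymatroidal $f$ and any demands $d$,*

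$$\chi^*\le\overline\chi(G,f,d)\le3\chi^*.$$

*If the values of $f$ are rationals of polynomial size, a multi-partition of cost at most $(3+\varepsilon)\chi^*$, listed with multiplicities, can be found in time polynomial in $n$, $\log D$ and $1/\varepsilon$.*

**Proof** Let $y$ be a basic optimal solution of (12). It has at most $n$ non-zero entries. Use $\lfloor y_C\rfloor$ copies of each clique $C$, and let $y'$ be the fractional part of $y$. The remaining demands $e_v=\sum_{C\ni v}y'_C$ are integers.

Fix an integer $k\ge1$ and form an auxiliary family with $\lfloor(3k+n)y'_C\rfloor$ copies of each $C$. A vertex with $e_v\ge1$ occurs in it at least $(3k+n)e_v-n\ge3ke_v$ times. By Proposition 2.1, there is a feasible word for the demands $3ke$ of cost at most $(3k+n)f^Ty'$. Color it by Theorem 2.2.

The greedy batches containing $v$ correspond to all terms in $I_v$ of some prefix of the word. Sorted by position, these terms split into $e_v$ groups of $3k$ consecutive terms, and each group contains every color. So the batches of each color form a cover for $e$. The cheapest color costs at most $(3+n/k)f^Ty'$. Adding the copies taken at the start gives $\overline\chi(G,f,d)\le(3+n/k)\chi^*$. Now let $k$ tend to infinity.

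For the algorithm, take $k=\lceil n/\varepsilon\rceil$. The function $f$ is submodular [8, Proposition 2.1]. The dual constraints can therefore be separated by one submodular minimization on each of the at most $n$ maximal cliques. The ellipsoid method then finds $y$ in polynomial time [9]. The auxiliary family has at most $n(3k+n)$ batches, so the remaining steps are polynomial too. □

## 8 Conclusion and extension

For interval graphs and value-polymatroidal costs, the exact problem has three regimes. It is cubic for unit demands, quasi-polynomial (and under ETH not polynomial) for every larger fixed bound on the demands, and strongly NP-hard in general. The approximation scheme of Theorem 4.1 runs in polynomial time only for bounded demands. We do not know whether a polytime approximation scheme exists for arbitrary demands, or what the best constant in Theorem 7.1 is.
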